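# Parameterized Approximation of Simple Temporal Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxSTP asks for an assignment satisfying as many as possible of $m$ constraints $a\le x-y\le b$. It is known to be W[1]-hard when parameterized by the number of variables, and also when parameterized by treewidth, even if all bounds have magnitude at most 1. We ask how much of this hardness remains when an error $\varepsilon$ is tolerated.

We give three fixed-parameter approximation schemes, each with $1/\varepsilon$ as an additional parameter. The number of satisfied constraints can be approximated within $1-\varepsilon$ with parameters treewidth and magnitude. For arbitrary bounds written in binary, the number of violated constraints can be approximated within $1+\varepsilon$ with parameter treedepth, and additive error $\varepsilon m$ can be achieved with parameter treewidth. We also obtain an efficient polynomial-time approximation scheme for MaxSTP on instances that exclude a fixed minor and have one interval per pair of variables.

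Unless FPT = W[1], the first scheme cannot dispense with magnitude on general instances, and the second does not extend to planar instances of pathwidth 4.

## 1 Introduction

The *simple temporal problem* (STP) of Dechter, Meiri and Pearl [10] represents quantitative temporal knowledge by constraints $a\le x-y\le b$ and $a\le x\le b$. Consistency can be tested in polynomial time. When the test fails, one would like to keep as much of the data as possible. This is the NP-hard problem MaxSTP. Its complexity in terms of the number of discarded constraints was studied by Dabrowski et al. [7] and Bérczi et al. [5].

Fichte, Groven, Jonsson, Lagerkvist and de Vlas [13] recently analyzed MaxSTP under structural parameters and the *magnitude* $k$, the largest absolute value of a finite bound. They found two obstacles to fixed-parameter tractability. If the magnitude is unrestricted, the problem is W[1]-hard already in the number $n$ of variables. If the magnitude is 1, it is still W[1]-hard in the treewidth $\mathsf{tw}$. Their algorithm for treewidth takes roughly $(nk)^{\mathsf{tw}}$ time.

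Both reductions require an algorithm to distinguish solutions that differ by one constraint. We therefore ask: *do the two obstacles persist if a nearly optimal solution is enough?* Let $m$ be the number of constraints, let $\mathsf{opt}$ be the largest number that can be satisfied together, and put $\mathsf{cost}=m-\mathsf{opt}$. There are three natural meanings of "nearly optimal". Each of the two relative guarantees removes a different obstacle, and the additive guarantee removes both. In the table, a *network* is an instance with at most one distinct constraint on each pair of variables, as in [10].

| Guarantee | FPT scheme with parameter | No FPT scheme unless FPT = W[1] |
|---|---|---|
| satisfy $\ge(1-\varepsilon)\,\mathsf{opt}$ | $\mathsf{tw}+k$ (Theorem 3); $\mathsf{tw}$ for networks (Corollary 10) | parameter $n$ (Theorem 11) |
| violate $\le(1+\varepsilon)\,\mathsf{cost}$ | treedepth (Theorem 7) | planar networks of pathwidth $\le4$ (Theorem 12); parameter pathwidth $+\,k$ (from [5]) |
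| satisfy $\ge\mathsf{opt}-\varepsilon m$ | $\mathsf{tw}$ (Theorem 9) | |

Assuming FPT ≠ W[1], this settles all three guarantees for $n$, vertex cover size, treedepth, pathwidth and treewidth, each with or without magnitude.

We begin in Section 3 with bounded magnitude. We show that some nearly optimal solution consists of short blocks of time points, where only the order of the blocks matters. This uses directed low-diameter decompositions, which go back to Leighton and Rao [18] and Seymour [22] and were applied to negative arc weights by Bernstein et al. [6]. As in the schemes of Lampis [15], the dynamic program then has only polylogarithmically many values per variable.

Section 4 contains our main results, which allow arbitrary magnitude. Rounding the bounds is of no use here, since changing a bound by one can make a cycle of equations inconsistent. We instead show that the cost function of an instance of bounded treedepth is determined, up to a factor $1+\varepsilon$, by comparing differences with polylogarithmically many thresholds. The choice of thresholds is in the spirit of the sensitivity method for coresets [17]. We then pass to treewidth and excluded minors using decompositions of Dvořák and Sereni [12] and Demaine et al. [9]. Section 5 gives the lower bounds.

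The closest earlier results are the following. Bérczi et al. [5] proved that the exact problem is W[1]-hard for treedepth and FPT for treedepth plus $\mathsf{cost}$. Theorem 7 implies the latter statement, with a worse running time. For equations $x-y=c$, Leithäuser et al. [19] gave a 2-approximation of $\mathsf{cost}$ on planar graphs and an approximation of $\mathsf{opt}$ whose ratio depends on the arboricity. For $\mathsf{opt}$ on planar graphs, we obtain ratio $1-\varepsilon$ and allow arbitrary intervals. Aronov and Har-Peled [2] approximate the minimum number of violated linear inequalities when the number of variables is constant. Schemes for MaxCSP that build on Baker's technique [3, 21] need an explicitly listed domain, while ours may be exponentially large. Finally, Lampis and Vasilakis [16] found a similar boundary between treedepth and pathwidth for disjoint paths.

## 2 Preliminaries

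We write $\|I\|$ for the bit length of an instance $I$, with bounds in binary. The notation $O^*(\cdot)$ suppresses factors polynomial in $\|I\|$. Logarithms have base 2.

### 2.1 Constraints and Instances

An instance $I=(V,C)$ consists of a set $V$ of $n$ variables and a multiset $C$ of $m$ constraints $a\le x-y\le b$ or $a\le x\le b$. Here $a\in\mathbb Z\cup\{-\infty\}$, $b\in\mathbb Z\cup\{\infty\}$, $a\le b$, and at least one bound is finite. Every consistent set of constraints has an integer solution [10], so assignments take values in $\mathbb Z$. The *primal graph* joins two variables if they share a constraint. We call $I$ a *network* if any two constraints on the same set of variables are copies of each other. Repetition thus serves as a weight.

Unary constraints can be made binary with one new variable that represents zero. This raises treewidth and treedepth by at most one, and it turns a $K_h$-minor-free graph into a $K_{h+1}$-minor-free graph. Constraints on $x-x$ do not depend on the assignment and can be set aside. Hence we assume that every constraint involves two distinct variables. We also assume $m\ge2$ and $k\ge1$.

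The *halves* of $a\le x-y\le b$ are $x-y\le b$ and $y-x\le-a$, where a half with an infinite bound is omitted. The *distance graph* of a multiset of constraints has an arc $(x,y)$ of weight $c$ for each half $x-y\le c$. A multiset is consistent if and only if its distance graph has no negative cycle [10]. The solutions of a constraint are closed under translation, pointwise minimum and pointwise maximum.

### 2.2 Parameters and Approximation Schemes

Graph parameters always refer to the primal graph. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins an ancestor and a descendant. Its depth is the largest number of vertices on a root-to-leaf path, and the *treedepth* $\mathsf{td}$ is the least possible depth. For pathwidth $\mathsf{pw}$ and vertex cover size $\mathsf{vc}$, we have
$$\mathsf{tw}\le\mathsf{pw}<\mathsf{td}\le\mathsf{vc}+1\le n.$$
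An optimal elimination forest can be found in $O^*(2^{O(\mathsf{td}^2)})$ time [20], and a tree decomposition of width at most $2\,\mathsf{tw}+1$ in $O^*(2^{O(\mathsf{tw})})$ time [14].

An *FPT scheme* with parameter $\kappa$ takes $I$ and $\varepsilon\in(0,1/2]$ and returns an assignment with the stated guarantee in $O^*(f(\kappa,\varepsilon))$ time, for a computable $f$. With running time $O^*(f(\varepsilon))$ and a relative guarantee, it is an *efficient polynomial-time approximation scheme* (EPTAS). All our algorithms are deterministic. Since $(\ln m)^r\le r!\,m$, we have
$$(\log m)^r\le(2r)^r\,m\qquad\text{for all integers } r\ge1.\tag{1}$$

## 3 Treewidth and Bounded Magnitude

An exact solution may need a range of about $nk$ values. We show that a nearly optimal solution can be described by an ordering together with values from a much shorter range. The first step is a standard region-growing lemma (cf. [18, 22], and [1] for recent work on structured digraphs). We include a proof of the version that we need. Distances in it count arcs.

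**Lemma 1.** *Let $\Delta$ be a loopless directed multigraph with at most $M\ge2$ arcs, and let $0<\gamma<1$. One can delete at most a $\gamma$ fraction of the arcs so that every remaining strong component has diameter $O(\gamma^{-1}\log^2M)$.*

*Proof.* Put $\delta=\gamma/\log M$ and $R=1+\lceil\delta^{-1}\log M\rceil$, so that $(1+\delta)^{R-1}\ge M$.

Suppose a strong component $K$ contains vertices $u,v$ such that the distance from $u$ to $v$ exceeds $2R$. Within $K$, the out-ball of radius $R$ around $u$ and the in-ball of radius $R$ around $v$ are disjoint. One of them spans at most half of the arcs of $K$, and by symmetry we assume that it is the out-ball.

Let $B_r$ be the out-ball of radius $r$, and let $e_r$ be the number of arcs that it spans. As $e_1\ge1$ and $e_R\le M$, some $1\le r<R$ satisfies $e_{r+1}\le(1+\delta)e_r$. Delete the arcs of $K$ that leave $B_r$. There is at least one such arc, and there are at most $e_{r+1}-e_r\le\delta e_r$. Charge $\delta$ to each arc spanned by $B_r$.

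We repeat this until all strong components have diameter at most $2R$. After an arc is charged, any strong component containing it lies in $B_r$, and so has at most half as many arcs as $K$. Each arc is therefore charged at most $\log M$ times, for a total of at most $\gamma$. ∎

A *block assignment of span $D$* gives each variable $x$ a block $p(x)\in\mathbb Q$ and an offset $q(x)\in\{0,\dots,D\}$. It satisfies the half $x-y\le c$ if
$$p(x)<p(y),\qquad\text{or}\qquad p(x)=p(y)\ \text{ and }\ q(x)-q(y)\le c.$$
It satisfies a constraint if it satisfies all of its halves.

A block assignment is easily turned into an ordinary one. Number the blocks in increasing order, and give a variable $x$ in the $i$th block the value $i(D+k+1)+q(x)$. Variables in different blocks then differ by more than $k$, so exactly the same halves are satisfied.

**Lemma 2.** *Every instance has a block assignment of span $D=O(k\varepsilon^{-1}\log^2m)$ that satisfies at least $(1-\varepsilon)\,\mathsf{opt}$ constraints.*

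*Proof.* Let $\varphi$ be an optimal assignment, and let $\Delta$ be the distance graph of the constraints that it satisfies. Then $\Delta$ has at most $2\,\mathsf{opt}$ arcs. Lemma 1, with $M=2m$ and $\gamma=\varepsilon/2$, deletes at most $\varepsilon\,\mathsf{opt}$ arcs and leaves strong components of diameter at most $L=O(\varepsilon^{-1}\log^2m)$.

If $x$ and $y$ lie in the same component, summing the inequalities along a shortest path gives $\varphi(x)-\varphi(y)\le kL$. Let $p$ number the components in topological order, and let $q(x)$ be $\varphi(x)$ minus the least value of $\varphi$ in the component of $x$. This block assignment has span $kL$ and satisfies every remaining arc. Each deleted arc loses at most one constraint. ∎

**Theorem 3.** *An assignment satisfying at least $(1-\varepsilon)\,\mathsf{opt}$ constraints can be computed in $O^*\big((\mathsf{tw}\cdot k/\varepsilon)^{O(\mathsf{tw})}\big)$ time.*

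*Proof.* By Lemma 2, it suffices to find a best block assignment of span $D$. Take a nice tree decomposition with bags of size at most $b=2\,\mathsf{tw}+2$, and allot each constraint to one node whose bag contains its variables.

The *trace* of a block assignment on a bag consists of the offsets in the bag and the weak order that $p$ induces on it. There are at most $(b(D+1))^b$ traces, and a trace determines which constraints inside the bag are satisfied.

For a node $t$ and a trace $\tau$, consider the block assignments with trace $\tau$ of the variables in the subtree of $t$. Let $W(t,\tau)$ be the largest number of constraints allotted to this subtree that such an assignment satisfies. Then $W(t,\tau)$ is the number of constraints allotted to $t$ that $\tau$ satisfies, plus:

- zero at a leaf;
- the child's value for the restriction of $\tau$ at an introduce node;
- the child's largest value over extensions of $\tau$ at a forget node;
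- the sum of the children's values for $\tau$ at a join node.

At an introduce node, the new variable can be placed as $\tau$ requires, because $\mathbb Q$ is dense and has no endpoints. At a join node, two assignments with the same trace agree on the bag after an order automorphism of $\mathbb Q$ is applied to the blocks of one of them. They can then be merged. This is the patchwork argument used for qualitative constraints in [8].

Backtracking gives a best block assignment in $O^*((b(D+1))^{O(b)})$ time, and (1) yields the stated bound. ∎

## 4 Approximation with Unbounded Magnitude

We now remove the restriction on the bounds. Section 4.1 approximates $\mathsf{cost}$ with parameter treedepth. Section 4.2 derives the results for treewidth and excluded minors.

### 4.1 Treedepth

Let $U$ be a set of at most $d$ variables. For $\alpha\in\mathbb Z^U$, write $\alpha_{uv}=\alpha(u)-\alpha(v)$. Throughout this subsection, a *pair* $uv$ is an ordered pair of distinct elements of $U$.

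A function $F\colon\mathbb Z^U\to\mathbb N$ is a *cost function* if there is an instance, with variables including $U$, such that $F(\alpha)$ is the least number of its constraints violated by an extension of $\alpha$. For any function $F\colon\mathbb Z^U\to\mathbb N$ and any pair $uv$, define the *profile*
$$F^{uv}(\theta)=\min\{F(\alpha):\alpha_{uv}\ge\theta\},\qquad\theta\in\mathbb Z.$$
Profiles are nondecreasing, and $F^{uv}(\alpha_{uv})\le F(\alpha)$. For cost functions there is an approximate converse. Its proof is the usual interpolation argument for lattices (cf. [4]).

**Lemma 4.** *If $F$ is a cost function and $|U|\ge2$, then $F(\alpha)\le\sum_{uv}F^{uv}(\alpha_{uv})$ for every $\alpha\in\mathbb Z^U$.*

*Proof.* For each pair $uv$, choose an assignment $\varphi^{uv}$ of the underlying instance that violates $F^{uv}(\alpha_{uv})$ constraints and has $\varphi^{uv}(u)-\varphi^{uv}(v)\ge\alpha_{uv}$. After a translation,
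$$\varphi^{uv}(v)=\alpha(v)\qquad\text{and}\qquad\varphi^{uv}(u)\ge\alpha(u).$$
For $u\in U$, let $\varphi^{uu}$ be any one of these assignments, translated so that $\varphi^{uu}(u)=\alpha(u)$. Define, pointwise,
$$\varphi=\max_{u\in U}\ \min_{v\in U}\ \varphi^{uv}.$$
Let $w\in U$. Taking $v=w$ shows $\varphi(w)\le\alpha(w)$, and taking $u=w$ shows $\varphi(w)\ge\alpha(w)$. Thus $\varphi$ extends $\alpha$. By closure under translation, minimum and maximum, every constraint violated by $\varphi$ is violated by $\varphi^{uv}$ for some pair $uv$. ∎

We next describe how functions are stored. Let $T\subseteq\mathbb Z$ be a finite set of *thresholds*. Call $\alpha,\beta\in\mathbb Z^U$ *$T$-equivalent* if
$$\alpha_{uv}\le\theta\iff\beta_{uv}\le\theta\qquad\text{for all pairs $uv$ and all }\theta\in T.$$
The equivalence classes are the *$T$-cells*. There are at most $(|T|+1)^{d^2}$ of them, and each is the solution set of an STP instance on $U$. By shortest-path computations, we can list the cells, choose a point in each, and find the supremum of each $\alpha_{uv}$ on each cell. A *$T$-table* is a function $\mathbb Z^U\to\mathbb N$ that is constant on every $T$-cell. We store one value per cell.

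A sum of many tables may need all of their thresholds. The next lemma is the key step: if the tables approximate cost functions, then a few thresholds determine the sum almost exactly.

**Lemma 5.** *Let $F_1,\dots,F_r$ be cost functions on $\mathbb Z^U$ whose sum is everywhere at most $m$. For each $i$, let $G_i$ be a $T_i$-table with $F_i\le G_i\le2F_i$ and $|T_i|\le s$, where $s\ge1$. Put $G=\sum_iG_i$, and let $0<\eta<1$. Then there is a set $T$ of $O(s\,d^4\eta^{-1}\log m)$ thresholds such that*
$$G(\beta)\le(1+\eta)\,G(\alpha)\qquad\text{whenever $\alpha$ and $\beta$ are $T$-equivalent.}$$
*It can be computed from the tables in time polynomial in $r$, $(s+1)^{d^2}$, $\log m$, $1/\eta$ and the bit length of the thresholds.*

*Proof.* If $|U|\le1$, every table is constant and we take $T=\emptyset$. So assume $|U|\ge2$. We treat each scale $j=0,1,\dots,\lfloor\log(2m)\rfloor+1$ separately.

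*Bounding the summands.* For each pair $uv$, let
$$\Theta_j^{uv}=\Big\{\theta\in\mathbb Z:\sum_iG_i^{uv}(\theta)<2^j\Big\}.$$
This set is empty, is all of $\mathbb Z$, or consists of the integers up to some $\theta_j^{uv}$. Let $R_j$ be the set of all $\alpha$ with $\alpha_{uv}\in\Theta_j^{uv}$ for every pair. Since $\sum_iG_i^{uv}(\alpha_{uv})\le G(\alpha)$,
$$G(\alpha)<2^j\quad\Longrightarrow\quad\alpha\in R_j.\tag{2}$$
We skip the scale if some $\Theta_j^{uv}$ is empty. Otherwise, put
$$\mu_{ij}=2\sum_{uv}\ \max_{\theta\in\Theta_j^{uv}}G_i^{uv}(\theta).$$
The profiles are nondecreasing, bounded and integer-valued. For a fixed pair, the $r$ maxima are therefore attained at a common $\theta\in\Theta_j^{uv}$. Hence
$$\sum_i\mu_{ij}\le2d^2(2^j-1).\tag{3}$$
For every $\beta\in R_j$, Lemma 4 gives
$$G_i(\beta)\le2F_i(\beta)\le2\sum_{uv}F_i^{uv}(\beta_{uv})\le2\sum_{uv}G_i^{uv}(\beta_{uv})\le\mu_{ij}.\tag{4}$$

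*Choosing thresholds.* Give each integer $\theta$ the *mass* $\sum_{i:\,\theta\in T_i}\mu_{ij}$. By (3), the total mass is at most $2sd^2(2^j-1)$. Put
$$\tau_j=\frac{\eta\,(2^j-1)}{2d^2}.$$
Scan $\bigcup_iT_i$ in increasing order. Select $\theta$ whenever the mass accumulated since the previous selection, including that of $\theta$, exceeds $\tau_j$. At most $4sd^4/\eta$ numbers are selected. For $j=0$ none is selected, as all masses are zero. Every interval without a selected number has mass at most $\tau_j$.

Let $T$ consist of the selected numbers and the endpoints $\theta_j^{uv}$, over all scales that were not skipped. It has the required size.

*Bounding the error.* Let $\alpha,\beta$ be $T$-equivalent, and let $j\ge0$ be least with $G(\alpha)<2^j$. This is one of our scales because $G\le2m$, and $2^j-1\le2G(\alpha)$. By (2), we have $\alpha\in R_j$, so the scale was not skipped. Since $T$ contains the endpoints $\theta_j^{uv}$, we also have $\beta\in R_j$.

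For each pair, let $J_{uv}$ be the set of integers $\theta$ with
$$\min(\alpha_{uv},\beta_{uv})\le\theta<\max(\alpha_{uv},\beta_{uv}).$$
This interval is disjoint from $T$, so its mass at scale $j$ is at most $\tau_j$. If $G_i(\alpha)\ne G_i(\beta)$, then $T_i$ meets some $J_{uv}$. The values $\mu_{ij}$ of these indices $i$ thus sum to at most $d^2\tau_j\le\eta\,G(\alpha)$. By (4), $G(\beta)\le G(\alpha)+\eta\,G(\alpha)$.

*Running time.* The value $G_i^{uv}(\theta)$ is the least value of $G_i$ on a $T_i$-cell in which the supremum of $\alpha_{uv}$ is at least $\theta$. Each profile is therefore a step function with at most one step per cell. The sets $\Theta_j^{uv}$ and the numbers $\mu_{ij}$ are obtained by sorting these steps. In particular, each endpoint $\theta_j^{uv}$ is the supremum of $\alpha_{uv}$ on some $T_i$-cell. ∎

The other operation that we need is the elimination of a variable. It can be done without error by Fourier–Motzkin elimination.

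**Lemma 6.** *Let $H$ be a $T$-table on $\mathbb Z^U$, and let $w\in U$. For $\alpha\in\mathbb Z^{U\setminus\{w\}}$, put $H'(\alpha)=\min_{t\in\mathbb Z}H(\alpha,t)$, where $t$ is the value of $w$. Then $H'$ is a $T'$-table for a set $T'$ with $|T'|\le6|T|^2$.*

*Proof.* Let $\bar T=T\cup\{-\theta-1:\theta\in T\}$ and $T'=\bar T\cup(\bar T+\bar T)$. Each $T$-cell $Q$ is defined by inequalities $u-v\le\theta$ with $\theta\in\bar T$. A point $\alpha$ extends to a point of $Q$ exactly when two conditions hold:

- $\alpha$ satisfies the inequalities that do not involve $w$;
- $\alpha(u)-\alpha(v)\le\theta+\theta'$ for any two of the inequalities of the form $u-w\le\theta$ and $w-v\le\theta'$.

Both conditions depend only on the $T'$-cell of $\alpha$. Hence so does $H'(\alpha)$. ∎

The proof also shows how to compute $H'(\alpha)$, with a minimizing $t$, by inspecting each $T$-cell.

**Theorem 7.** *An assignment violating at most $(1+\varepsilon)\,\mathsf{cost}$ constraints can be computed in*
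$$O^*\Big((\varepsilon^{-1}\log m)^{2^{O(\mathsf{td})}}\Big)$$
*time, for arbitrary magnitude. In particular, this is an FPT scheme with parameter $\mathsf{td}$.*

*Proof.* Compute an elimination forest of depth $d=\mathsf{td}$. For a vertex $w$, let $A(w)$ be its set of proper ancestors. Let $h(w)\le d$ be its height, where leaves have height 1. Let $C_w$ consist of the constraints with a variable in the subtree of $w$, and let $F_w$ be the cost function of $C_w$ on $\mathbb Z^{A(w)}$.

The *items* at $w$ are the children of $w$ and the constraints between $w$ and $A(w)$. For such a constraint $i$, let $F_i$ be the indicator function of its violation. Every item $i$ thus has a cost function $F_i$ on $\mathbb Z^{A(w)\cup\{w\}}$. No constraint joins the subtrees of two different children, so
$$F_w(\alpha)=\min_{t\in\mathbb Z}\sum_iF_i(\alpha,t),$$
where $i$ ranges over the items at $w$. The sum is at most $m$.

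*Computing tables.* Put $\eta=\varepsilon/(4d)$, so that $(1+\eta)^{2d}\le1+\varepsilon\le2$. From the leaves upwards, we compute tables $G_w$ with
$$F_w\le G_w\le(1+\eta)^{2h(w)}F_w.\tag{5}$$
For an item $i$ that is a constraint, take $G_i=F_i$, which is a table with at most two thresholds. For a child, the table is already available.

Apply Lemma 5 to the sum $G=\sum_iG_i$ over the items at $w$, obtaining $T$. Choose a point $\alpha_Q$ in each $T$-cell $Q$, and let $H_w$ be the $T$-table with value $\lfloor(1+\eta)G(\alpha_Q)\rfloor$ on $Q$. Since $G$ is integer-valued,
$$G\le H_w\le(1+\eta)^2G.$$
Let $G_w(\alpha)=\min_tH_w(\alpha,t)$. This is a table by Lemma 6, and it satisfies (5).

*Recovering an assignment.* Proceed from the roots downwards. When $A(w)$ has received values $\alpha$, give $w$ a value $t$ that minimizes $H_w(\alpha,t)$. By induction on the height, the final assignment violates at most
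$$\sum_iG_i(\alpha,t)\le H_w(\alpha,t)=G_w(\alpha)$$
constraints of $C_w$. Summing over the roots and using (5) gives the guarantee.

*Running time.* Let $s_0=2$, and let $s_h$ bound the number of thresholds of the tables at height at most $h$. By Lemmas 5 and 6, we may take $s_h=(\lambda s_{h-1})^2$ with $\lambda=O(d^5\varepsilon^{-1}\log m)$. Then $\lambda^2s_h=(\lambda^2s_{h-1})^2$, so $s_d\le(2\lambda^2)^{2^d}$. Every table therefore has at most
$$(s_d+1)^{d^2}=(\varepsilon^{-1}\log m)^{2^{O(d)}}$$
cells.

A finite supremum of $\alpha_{uv}$ on a cell is a sum of fewer than $d$ bounds defining the cell. The bit length of the thresholds thus grows by $O(\log(d+1))$ per level. This proves the time bound, and (1) shows that it is FPT. ∎

### 4.2 Treewidth and Excluded Minors

Dvořák and Sereni [12] showed that a graph of bounded treewidth has bounded treedepth after a small fraction of its vertices is removed. We include a proof in the algorithmic form that we use.

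**Lemma 8** (cf. [12])**.** *Given a graph $\Gamma$ with a tree decomposition of width at most $\omega$, and an integer $\ell\ge2$, one can compute a list of $\ell^\omega$ vertex sets in $O^*(\ell^\omega)$ time such that:*

1. *each vertex lies in at most an $\omega/\ell$ fraction of the sets;*
2. *$\Gamma-X$ has treedepth at most $\ell^\omega$ for every set $X$ in the list.*

*Proof.* Turning the bags into cliques, we may assume that $\Gamma$ is chordal. By induction on $\omega$, we define one set for each index in $\{0,\dots,\ell-1\}^\omega$. If $\omega=0$, the graph has no edges and we take $X=\emptyset$.

Otherwise, treat each component separately, and let $L_0,L_1,\dots$ be its breadth-first layers from some vertex. Each $\Gamma[L_i]$ is chordal and has treewidth at most $\omega-1$. Indeed, for $i\ge1$, contracting the earlier layers gives a vertex adjacent to all of $L_i$.

If $K$ is a component of $\Gamma[L_i]$ with $i\ge1$, then its neighbours in $L_{i-1}$ form a clique. Two nonadjacent neighbours would be joined by an induced path through $K$ and by an induced path through $L_0\cup\dots\cup L_{i-2}$. These paths would form a chordless cycle of length at least four.

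For the index $(r_1,\dots,r_\omega)$, let $X$ contain all layers $L_i$ with $i\equiv r_\omega\pmod\ell$. Add the set with index $(r_1,\dots,r_{\omega-1})$ from each component of every other layer. The first property follows by induction.

For each component $K$ of a layer, $K-X$ has an elimination forest of depth at most $\ell^{\omega-1}$. The surviving neighbours of $K$ in the previous layer form a clique, so they lie on one root-to-leaf path there. If there are any, attach the forest of $K-X$ below the lowest of them. The result is an elimination forest of $\Gamma-X$. Each root-to-leaf path meets fewer than $\ell$ layers, which gives the second property. ∎

We also use a theorem of Demaine, Hajiaghayi and Kawarabayashi [9]. For every fixed $h$ there is a constant $c_h$ with the following property. Given a $K_h$-minor-free graph and an integer $q\ge2$, one can partition the edges in polynomial time into $q$ classes such that deleting any one class leaves treewidth at most $c_hq$.

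**Theorem 9.** *There is a computable function $f$ such that, for instances of arbitrary magnitude,*

1. *an assignment satisfying at least $\mathsf{opt}-\varepsilon m$ constraints can be computed in $O^*(f(\mathsf{tw},\varepsilon))$ time;*
2. *an assignment satisfying at least $(1-\varepsilon)\,\mathsf{opt}$ constraints can be computed in $\|I\|^{f(\mathsf{tw},\varepsilon)}$ time.*

*For every fixed $h$, both statements hold for $K_h$-minor-free primal graphs with a function $f_h(\varepsilon)$ in place of $f(\mathsf{tw},\varepsilon)$.*

*Proof.* We first construct a list of subinstances of bounded treedepth such that each constraint is missing from at most an $\varepsilon/2$ fraction of them.

Given a tree decomposition of width at most $\omega$, apply Lemma 8 with $\ell=\lceil8\omega/\varepsilon\rceil$. For each set $X$, drop the constraints that have a variable in $X$. Each constraint is dropped in at most a $2\omega/\ell\le\varepsilon/4$ fraction of the cases, and the treedepth is at most $d=\ell^\omega$.

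In the minor-free case, first partition the edges into $q=\lceil4/\varepsilon\rceil$ classes. For each class, drop its constraints and apply the preceding construction, using a common width bound $\omega=O(c_hq)$. Each constraint is then missing from at most a $1/q+\varepsilon/4\le\varepsilon/2$ fraction of the subinstances.

*Statement 1.* Some subinstance misses at most $\varepsilon m/2$ constraints. Apply Theorem 7 to it with accuracy $\varepsilon/2$. Dropping constraints does not increase $\mathsf{cost}$, so the resulting assignment violates at most
$$(1+\varepsilon/2)\,\mathsf{cost}+\varepsilon m/2\le\mathsf{cost}+\varepsilon m$$
constraints of $I$.

*Statement 2.* Some subinstance retains at least $(1-\varepsilon/2)\,\mathsf{opt}$ constraints of a fixed maximum consistent subset. It thus suffices to solve every subinstance exactly.

A consistent set of constraints is satisfied by giving each variable the least weight of a possibly empty path that starts there in the distance graph. In a graph of treedepth at most $d$, every path has fewer than $2^d$ vertices. Hence some optimal assignment uses only sums of fewer than $2^d$ arc weights. There are at most $(2m+1)^{2^d}$ such sums. Dynamic programming over a tree decomposition of width less than $d$, as in [13, Theorem 9] but with this domain, finds an optimal assignment. ∎

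For networks, the additive guarantee becomes a relative one. More generally, let $\mathsf{mult}$ be the largest number of distinct constraints with two finite bounds on one pair of variables. Networks have $\mathsf{mult}\le1$, and systems of one-sided inequalities have $\mathsf{mult}=0$.

**Corollary 10.** *For arbitrary magnitude, there is an FPT scheme with parameter $\mathsf{tw}+\mathsf{mult}$ that satisfies at least $(1-\varepsilon)\,\mathsf{opt}$ constraints. For fixed $h$ and bounded $\mathsf{mult}$, MaxSTP has an EPTAS on $K_h$-minor-free instances. In particular, it has an EPTAS on planar networks.*

*Proof.* The primal graph is $g$-degenerate, where $g=\mathsf{tw}$ in the first case and $g$ depends only on $h$ in the second. Its edges can therefore be split into $g$ forests. The constraints with two finite bounds then split into $g\cdot\mathsf{mult}$ networks on forests, and each of these is consistent.

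Fix a linear order of the variables. The remaining constraints split into those whose arcs point forwards and those whose arcs point backwards. Both sets have acyclic distance graphs, so both are consistent.

It follows that $m\le(g\cdot\mathsf{mult}+2)\,\mathsf{opt}$. Apply Theorem 9(1) with accuracy $\varepsilon/(g\cdot\mathsf{mult}+2)$. ∎

The corollary also covers maximization for the disjunctive networks of [10], where each pair of variables carries a union of intervals, provided that the number of intervals per pair is bounded. Replace each union by one constraint for each of its disjoint intervals. An assignment satisfies at most one of them, so its value is unchanged.

## 5 Lower Bounds

We first show that the magnitude in Theorem 3, and $\mathsf{mult}$ in Corollary 10, cannot be omitted. For this it suffices to remove the repeated constraints from the reduction in [13, Theorem 3].

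**Theorem 11.** *Unless FPT = W[1], there is no FPT scheme with parameter $n$ that satisfies at least $(1-\varepsilon)\,\mathsf{opt}$ constraints.*

*Proof.* Take an instance of the W[1]-hard Multicolor Clique problem with $c$ colors, and let $\chi(v)$ be the color of vertex $v$. As in [13], compute distinct integers $s_v$ whose differences $s_u-s_v$, for $u\ne v$, are pairwise distinct. Use variables $z,x_1,\dots,x_c$. Add the constraint $x_{\chi(v)}-z=s_v$ for each vertex $v$, and $x_{\chi(u)}-x_{\chi(v)}=s_u-s_v$ for each edge $uv$.

At most one constraint on each pair of variables can hold, so $\mathsf{opt}\le\binom{c+1}2$. A multicolored clique gives equality. Conversely, equality forces $x_i-z=s_{v_i}$ for some vertex $v_i$ of color $i$, and distinctness of the differences forces each $v_iv_j$ to be an edge. With $\varepsilon=(c+1)^{-2}$, a scheme returns an optimal assignment and so decides the instance. ∎

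We turn to the number of violated constraints. With $\varepsilon=1/(2r)$, a $(1+\varepsilon)$-approximation decides whether $\mathsf{cost}\le r$. Bérczi et al. [5, Theorem 14] proved that this question is W[1]-hard with parameter $\mathsf{pw}+r$, even for magnitude 1. This gives the corresponding entry in our table. We show that, for unbounded magnitude, hardness holds already for planar networks of constant pathwidth. We reduce from the following problem.

> **Sum Selection**
>
> *Input:* Sets $B_1,\dots,B_r$ of nonnegative integers, with $r\ge2$ and each $|B_l|\ge2$, and an integer $t$.
>
> *Parameter:* $r$.
>
> *Question:* Can one number be chosen from each set so that the sum is $t$?

This variant of Subset Sum is W[1]-hard by the standard reduction from Perfect Code [11], which asks for $r$ vertices of a graph whose closed neighbourhoods partition the vertex set. Encode each closed neighbourhood as a number in base $r+1$ with digits 0 and 1. Let every $B_l$ be the set of these numbers, and let $t$ have all digits 1. No carries occur in a sum of $r$ such numbers.

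**Theorem 12.** *Deciding whether $\mathsf{cost}\le r$ is W[1]-hard with parameter $r$ on planar networks of pathwidth at most 4 and unbounded magnitude. Hence, unless FPT = W[1], there is no EPTAS for $\mathsf{cost}$ on these networks.*

*Proof.* Call a constraint *hard* if it is repeated $r+1$ times and *soft* if it occurs once. For a set $B=\{b_1>\dots>b_N\}$, put $M=b_1+1$. The *$B$-gadget from $x$ to $y$* has variables $p_0=x,p_1,\dots,p_N$ and $y$, and the following constraints:

- soft constraints $p_j-p_{j-1}=0$ for $1\le j\le N$;
- a hard constraint $p_N-p_0=M$;
- hard constraints $b_j-M\le y-p_j\le b_{j+1}$ for $0\le j\le N$, where the lower bound is omitted for $j=0$ and the upper bound for $j=N$.

Given an instance of Sum Selection, take variables $x_0,\dots,x_r$. Add a $B_l$-gadget from $x_{l-1}$ to $x_l$ for each $l$, and the hard constraint $x_r-x_0=t$.

The result is a network. Each gadget is a wheel with hub $x_l$, glued along one spoke to the cycle $x_0x_1\cdots x_r$, so the primal graph is planar. The bags $\{x_0,x_{l-1},x_l,p_{j-1},p_j\}$, ordered by $l$ and then by $j$, form a path decomposition of width at most 4.

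*Forward direction.* Suppose a selection sums to $t$. Let $x_l$ be the sum of the first $l$ chosen numbers. In a gadget whose chosen number is $b_i$, put $p_j=x$ for $j<i$ and $p_j=x+M$ for $j\ge i$. For $j<i$, the difference $y-p_j=b_i$ lies in $[0,b_{j+1}]$. For $j\ge i$, the difference $y-p_j=b_i-M$ lies in $[b_j-M,0]$. All hard constraints hold, and each gadget has one violated soft constraint. Thus $\mathsf{cost}\le r$.

*Backward direction.* Suppose an assignment violates at most $r$ constraints. Then all hard constraints hold. Since $M\ne0$, each gadget has a violated soft constraint, and hence exactly one. If it is $p_i-p_{i-1}=0$, then $p_{i-1}=x$ and $p_i=x+M$. The hard constraints for $j=i-1$ and $j=i$ give $y-x\le b_i$ and $y-x\ge b_i$. Therefore $x_l-x_{l-1}\in B_l$ for every $l$, and these differences sum to $t$. ∎

The same construction limits the dependence on $\varepsilon$.

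**Theorem 13.** *For instances of unbounded magnitude, the following hold.*

1. *Unless P = NP, none of the three guarantees can be achieved in time polynomial in $\|I\|$ and $1/\varepsilon$ on planar networks of pathwidth at most 4.*
2. *Unless every problem in NP is solvable in $2^{N^{o(1)}}$ time on inputs of length $N$, the exponent $2^{O(\mathsf{td})}$ in Theorem 7 cannot be replaced by $2^{o(\mathsf{td})}$.*

*Proof.* Given a Subset Sum instance with positive integers $a_1,\dots,a_r$, apply the construction above with $B_l=\{a_l,0\}$. The network has $m=O(r^2)$ constraints. With $\varepsilon=1/(2m)$, each guarantee forces an optimal assignment, which proves the first statement.

The network has $O(r)$ variables and pathwidth at most 4, so its treedepth is $O(\log r)$. An exponent $2^{o(\mathsf{td})}$ would thus solve the NP-complete Subset Sum problem in $O^*(2^{r^{o(1)}})$ time. ∎

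## 6 Concluding Remarks

The two hardness results for MaxSTP in [13] respond differently to approximation. Hardness for treewidth at bounded magnitude disappears when we approximate the number of satisfied constraints. Hardness for few variables at unbounded magnitude disappears when we approximate the number of violated constraints, and this extends to treedepth. Both disappear for additive error $\varepsilon m$, and for maximization on networks.

The function $f$ that we obtain in Theorem 9(1) is triply exponential in $\mathsf{tw}\log(\mathsf{tw}/\varepsilon)$, so that result is a classification and not a practical algorithm. Can additive error $\varepsilon m$ be achieved in $O^*(2^{\mathrm{poly}(\mathsf{tw}/\varepsilon)})$ time? We also leave open whether, for unbounded magnitude, $\mathsf{cost}$ can be approximated within $1+\varepsilon$ in $\|I\|^{f(\mathsf{tw},\varepsilon)}$ time. Theorem 12 does not exclude this.
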